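# On the Asymptotic Normality of the Out-of-Bag Two-Sample Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the central limit theorem behind the out-of-bag two-sample test of Hediger, Michel and Näf. Apart from a standard variance bound, it consists of two chains of elementary inequalities. The theorem as originally stated is shown to be false. Two conditions have to be added, one on the variance and one on the centering, and both are proved necessary. The proof keeps the original growth conditions and thus covers every case in which the original claim is true. Finally, checkable criteria for the variance condition and the asymptotic power of the test are derived.

## 1. Introduction

The limit theory for averages of a kernel over randomly chosen subsamples goes back to Janson [6], and Mentch and Hooker [10] brought it to Random Forests. Hediger, Michel and Näf [4] use it to test $H_0: P=Q$ for two distributions on $\mathbb R^d$. Let $\xi_i=(\mathbf Z_i,\ell_i)$, $i=1,\dots,N$, be iid, where $\ell_i\in\{0,1\}$ has mean $\pi\in(0,1)$ and $\mathbf Z_i$ is drawn from $P$ if $\ell_i=0$ and from $Q$ otherwise. On a subsample of size $m$ (called $N_{train}$ in [4]) with $n_j$ points in class $j$, the class-wise out-of-bag (OOB) error is

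$$
h(\xi_1,\dots,\xi_m)=\frac12\sum_{j=0}^1\frac1{n_j}\sum_{i:\,\ell_i=j}\mathbb I\{\hat g_{-i}(\mathbf Z_i)\ne j\}. \tag{1}
$$

Here $\hat g_{-i}$ is an infinite bootstrap ensemble trained on the other $m-1$ points. We put $h=1/2$ if a class is absent. Let $H_1,\dots,H_K$ be the values of $h$ on $K$ random subsamples, and set

$$
\hat U=\frac1K\sum_{k=1}^K H_k,\qquad \hat\zeta=\frac1K\sum_{k=1}^K(H_k-\hat U)^2,
$$

$$
\theta=\mathbb E h,\qquad \zeta_1=\mathbb V(\mathbb E[h\mid\xi_1]),\qquad \zeta_m=\mathbb V(h)>0 .
$$

Finally, let $\theta_L$ be the average of the two class-wise error probabilities of the ensemble trained on $m-1$ iid points. In [4] this is written $\mathbb E[L_{1/2}^{(\hat g_{-1})}]$. The main result there, Theorem 1, asserts that if, as $N\to\infty$,

$$
m\to\infty,\qquad K\to\infty,\qquad \frac{Km^2}{N}\frac{\zeta_1}{\zeta_m}\to0,\qquad \frac{\sqrt K\,m}{N}\to0, \tag{A}
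$$

then

$$
\frac{\sqrt K(\hat U-\theta_L)}{\sqrt{\zeta_m}}\xrightarrow{D}N(0,1). \tag{2}
$$

**This assertion is false as it stands**, as Section 1.2 shows. Exactly two conditions are missing:

1. The sample variance of the kernel values has to be consistent:
$$
\hat\zeta/\zeta_m\xrightarrow{p}1. \tag{V}
$$
An assumption of this form appears in [4, Corollary 2], but not in the theorem. It holds when $h$ has bounded kurtosis, which the proof in [4] uses tacitly in its Chebyshev bound for the squared kernel.

2. The bias has to be negligible:
$$
b_N:=\sqrt{K/\zeta_m}\,(\theta-\theta_L)\to0. \tag{B}
$$
This would follow from the identity $\theta=\theta_L$ claimed in [4, Lemma 3], but that identity can fail. The condition disappears if $\hat U$ is centered at its mean.

The argument in [4] splits $\hat U$ into a complete U-statistic and a remainder with multinomial weights. It then treats a second U-statistic, passes to almost surely convergent subsequences, and invokes a limit lemma of Lee [7] for the remainder. The closest other work is that of Peng, Coleman and Mentch [12, Theorems 2 and 9], who use the same splitting under Bernoulli sampling. For that sampling scheme, Leung [8] and Nikoo, Zhang and Leung [11] obtain Berry–Esseen bounds from Stein's method and higher moments. These give rates, which we do not attempt.

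Our proof does not split $\hat U$. It compares the characteristic function of a sum directly with the Laplace transform of the sum of its squared terms. The ingredients are classical. Conditioning on the data is standard for incomplete U-statistics, and the inequality $|a^K-b^K|\le K|a-b|$ comes from the textbook proof of the central limit theorem. That the sum of squares decides normality is Raikov's theorem [13] for independent summands. See McLeish [9] for martingales and Weber [14] for exchangeable variables. Our proof of necessity uses mixtures of infinitely divisible laws, in the spirit of Fortini, Ladelli and Regazzini [3].

After a list of contributions and the counterexample, Section 2 sets up the framework. Section 3 states the theorem and its converse, and Section 4 applies them to the test. All proofs are in Appendix A.

### 1.1. Contributions

- We prove (2) under (A), (V) and (B) in Theorem 1. The proof uses no lemma of [4], no other central limit theorem, no subsequences and no moments beyond the second.
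- We show in Proposition 1 that, under (A), the conclusion (2) implies (V) and (B). Hence no valid case of the original statement is lost.
- We give conditions on the kernel that imply (V) in Proposition 2, and the power of the test in Corollary 1.

### 1.2. Motivational example

Let $P=Q$ be a point mass, let $\pi=1/2$, and let $m=2\lfloor N^{1/3}\rfloor$. If $K\to\infty$ and $K\le m$, then $Km/N\to0$, which implies (A) by Lemma 1 below.

No tree can split these data, so each tree votes for the majority label of its bootstrap sample. The infinite Random Forest therefore predicts the majority label of its $m-1$ training points. A held-out point of class 1 is misclassified exactly when $n_1\le m/2$, and one of class 0 exactly when $n_1\ge m/2$. Thus

$$
h=\tfrac12+\tfrac12\,\mathbb I\{n_1=m/2\}.
$$

Since $P=Q$, we have $\theta_L=1/2$. So the left side of (2) is never negative, and (2) fails. The convention for an absent class plays no role, because it is used with probability at most $K2^{1-m}\to0$.

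The example also separates the two conditions. With $p=\mathbb P(n_1=m/2)\asymp m^{-1/2}$,

$$
\theta=\frac{1+p}2,\qquad \zeta_m=\frac{p(1-p)}4,\qquad b_N=\sqrt{\frac{Kp}{1-p}} .
$$

For $K=m$, (B) fails, while (V) holds by Proposition 2(b). For $K=\lceil\log N\rceil$, (B) holds, but $\hat U=1/2$ and $\hat\zeta=0$ with probability at least $1-Kp\to1$. Then (V) fails, and no deterministic centering or scaling gives a standard normal limit.

The bias arises because holding out a point tilts the training labels against its own class, a known effect for OOB and leave-one-out errors [1, 5]. Misclassification thus depends on $n_1$ even given the label, contrary to a step in the proof of [4, Lemma 3].

## 2. Framework

From now on, $h$ may be any symmetric function of $m$ observations with $0<\zeta_m<\infty$, and $\theta_L$ any real number. Both may depend on $N$. The kernel (1) is symmetric, because the law of a bootstrap sample does not depend on the order of the data.

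As in the proof in [4], the subsamples $S_1,\dots,S_K$ are uniform $m$-subsets of $\{1,\dots,N\}$, independent of each other and of the data, and $H_k=h(\xi_{S_k})$. Requiring them to be distinct changes none of the limit statements. Indeed, for $m\ge4$ a repetition has probability at most $K^2/\binom Nm\le K^2(m/N)^4$, which tends to zero under (A).

Write $\mathbb E_*$ for expectation given the data. Under $\mathbb E_*$ the $H_k$ are iid. For a symmetric kernel $f$, the conditional mean $U_f=\mathbb E_*f(\xi_{S_1})$ is the complete U-statistic. We need only the following facts about it.

**Lemma 1.** *For every symmetric, square-integrable kernel $f$ of size $m\le N$, with $\zeta_1(f)=\mathbb V(\mathbb E[f\mid\xi_1])$,*

$$
\mathbb V(U_f)\le\frac{m^2}N\zeta_1(f)+\frac{m^2}{N^2}\mathbb V(f),\qquad
\mathbb V(U_f)\le\frac mN\mathbb V(f),\qquad
m\zeta_1(f)\le\mathbb V(f). \tag{3}
$$

These are known consequences of Hoeffding's decomposition, see e.g. [7, 11, 12]. We include a proof that writes this decomposition in a product basis. Theorem 1 uses only the first bound. The third shows that $Km/N\to0$ implies the last two conditions in (A).

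## 3. Normal limits of incomplete U-statistics

**Theorem 1.** *Assume (A) and (V). Then*

$$
T:=\frac{\sqrt K(\hat U-\theta)}{\sqrt{\zeta_m}}\xrightarrow{D}N(0,1).
$$

*If (B) holds as well, then (2) holds.*

Write $T=\sum_kX_k$ and $R=\sum_kX_k^2$, where $X_k=(H_k-\theta)/\sqrt{K\zeta_m}$. Condition (V) says that $R\to1$ in probability. Jensen's inequality, applied to $\mathbb Ee^{-R}$, then forces the $X_k$ to be small. For small $x$, the functions $e^{\iota tx}$ and $e^{-t^2x^2/2}$, with $\iota^2=-1$, agree to second order apart from the linear term, and Lemma 1 makes that term negligible. Hence $\mathbb Ee^{\iota tT}$ has the same limit as $\mathbb Ee^{-t^2R/2}$, namely $e^{-t^2/2}$. The conditional variance of $T$ never has to be estimated.

The added conditions cannot be weakened:

**Proposition 1.** *Assume (A). If (2) holds, then (V) and (B) hold.*

Proposition 1 is not used in the proof of Theorem 1.

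## 4. Application

### 4.1. Checking the variance condition

Let $Y=(h-\theta)/\sqrt{\zeta_m}$ and $\rho=1/K+m/N$. Under (A), $\rho\to0$.

**Proposition 2.** *Assume (A). Then (V) holds if $\lambda:=\mathbb E[Y^2\min(1,\rho Y^2)]\to0$. This is the case in each of the following situations:*

*(a) $Y^2$ is uniformly integrable as $N\to\infty$, for instance because $\mathbb EY^4$ is bounded;*

*(b) $0\le h\le1$ and $\rho/\zeta_m\to0$;*

*(c) $Km/N$ is bounded and $\mathbb E[Y^2\,\mathbb I\{|Y|>\varepsilon\sqrt K\}]\to0$ for every $\varepsilon>0$.*

Part (a) allows $\zeta_m$ to vanish at any rate. Part (c) shows that Lindeberg's condition suffices in the regime $Km/N\to0$ suggested in [4].

### 4.2. Level and power

Let $\Phi$ be the standard normal distribution function, $\alpha\in(0,1)$ and $z_\alpha=\Phi^{-1}(\alpha)$. Take the kernel (1), and reject $H_0$ when $\sqrt K(\hat U-1/2)<z_\alpha\hat\zeta^{1/2}$.

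**Corollary 1.** *Under (A) and (V), the rejection probability is*

$$
\Phi\Big(z_\alpha+\sqrt{K/\zeta_m}\,(1/2-\theta_L)-b_N\Big)+o(1). \tag{4}
$$

Under (B), this is the power formula of [4, Corollary 2]. Under $H_0$ we have $\theta_L=1/2$, so the asymptotic level is at most $\alpha$ if and only if $\liminf b_N\ge0$. A positive bias, as in Section 1.2, makes the test conservative.

If $\pi$ is known, the bias can be removed by replacing $n_0$ and $n_1$ in (1) with $m(1-\pi)$ and $m\pi$, on every subsample. Since $\xi_i$ is independent of $\hat g_{-i}$, the resulting kernel has mean exactly $\theta_L$. For $\pi=1/2$ it is the ordinary OOB error.

## 5. Discussion

Under the growth conditions of [4], the normal limit (2) holds if and only if the sample variance is consistent and the bias is negligible. Sufficiency needs only a variance bound and the conditional independence of the kernel values. Whether (V) and (B) hold for a given forest and given $P,Q$ is a question about that forest, and Section 1.2 shows that the answer can be negative. The sample-splitting and permutation tests of [4] do not rely on this limit theorem and are unaffected.

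## References

Result numbers for [4] and [12], and the statements we attribute to them, refer to the arXiv versions.

[1] G. I. Austin, I. Pe'er, T. Korem, Distributional bias compromises leave-one-out cross-validation, arXiv:2406.01652 (2024).

[2] P. Billingsley, *Probability and Measure*, 3rd ed., Wiley, 1995.

[3] S. Fortini, L. Ladelli, E. Regazzini, A central limit problem for partially exchangeable random variables, Teor. Veroyatnost. i Primenen. 41 (1996) 353–379.

[4] S. Hediger, L. Michel, J. Näf, On the use of random forest for two-sample testing, Comput. Statist. Data Anal. 170 (2022) 107435; arXiv:1903.06287.

[5] S. Janitza, R. Hornung, On the overestimation of random forest's out-of-bag error, PLoS ONE 13 (2018) e0201904.

[6] S. Janson, The asymptotic distributions of incomplete U-statistics, Z. Wahrsch. Verw. Gebiete 66 (1984) 495–505.

[7] A. J. Lee, *U-Statistics: Theory and Practice*, Marcel Dekker, 1990.

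[8] D. Leung, Berry–Esseen theorems for the asymptotic normality of incomplete U-statistics with Bernoulli sampling, Electron. J. Probab. 31 (2026), no. 17.

[9] D. L. McLeish, Dependent central limit theorems and invariance principles, Ann. Probab. 2 (1974) 620–628.

[10] L. Mentch, G. Hooker, Quantifying uncertainty in random forests via confidence intervals and hypothesis tests, J. Mach. Learn. Res. 17 (2016), no. 26.

[11] K. Nikoo, L. Zhang, D. Leung, Sharp upper and lower bounds on the variance of U-statistics, arXiv:2611.01690 (2026).

[12] W. Peng, T. Coleman, L. Mentch, Rates of convergence for random forests via generalized U-statistics, Electron. J. Stat. 16 (2022) 232–292; arXiv:1905.10651.

[13] D. A. Raikov, On a connection between the central limit law of the theory of probability and the law of large numbers, Izv. Akad. Nauk SSSR Ser. Mat. 2 (1938) 323–338.

[14] N. C. Weber, A martingale approach to central limit theorems for exchangeable random variables, J. Appl. Probab. 17 (1980) 662–673.

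## Appendix A. Proofs

### A.1. Proofs to Section 2

**Lemma (Restatement of Lemma 1).** *Every symmetric, square-integrable kernel $f$ satisfies (3).*

*Proof.* We may assume $\mathbb Ef=0$. Take an orthonormal basis $\varphi_0=1,\varphi_1,\dots$ of the square-integrable functions of $\xi_1$. The products $\varphi_a=\prod_{i=1}^N\varphi_{a_i}(\xi_i)$ form an orthonormal basis for the square-integrable functions of the data. Let $|a|$ be the size of the support $\{i:a_i\neq0\}$.

The coefficient of $f(\xi_S)$ on $\varphi_a$ vanishes unless $S$ contains this support. By symmetry it has the same value $c_a$ for all such $S$; put $c_a=0$ if there are none. These $S$ make up a fraction $p_a\le(m/N)^{|a|}$ of all $m$-subsets, with equality for $|a|=1$. Parseval's identity, applied to $f(\xi_S)$ and averaged over $S$, and then applied to $U_f$, gives

$$
\mathbb V(f)=\sum_{|a|\ge1}p_ac_a^2,\qquad \mathbb V(U_f)=\sum_{|a|\ge1}p_a^2c_a^2 .
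$$

Moreover, $\sum_{|a|=1}c_a^2=N\zeta_1(f)$. The first bound follows by separating these terms and using $p_a\le m^2/N^2$ in the others. The second follows from $p_a\le m/N$, and the third by keeping only the terms with $|a|=1$ in $\mathbb V(f)$. ∎

### A.2. Proofs to Section 3

Let $X_k$, $T$ and $R$ be as in Section 3. Put $X=X_1$ and $M=K\mathbb E_*X=\sqrt{K/\zeta_m}\,(U_h-\theta)$. By Lemma 1, (A) and the conditional independence of the $X_k$,

$$
K\mathbb EX^2=1,\qquad \mathbb EM^2\to0,\qquad \mathbb ET^2=1+(1-1/K)\,\mathbb EM^2\to1. \tag{5}
$$

Since $\hat\zeta/\zeta_m=R-T^2/K$, condition (V) is equivalent to $R\xrightarrow{p}1$.

**Theorem (Restatement of Theorem 1).** *Under (A) and (V), $T\xrightarrow{D}N(0,1)$. If (B) holds as well, then (2) holds.*

*Proof.* Let $\Lambda=K\mathbb E[X^2\min(1,X^2)]\in[0,1]$. For $y\ge0$ we have $e^{-y}\ge1-y+\frac13y\min(1,y)$: use Taylor's formula on $[0,1]$, and note that the difference of the two sides increases on $[1,\infty)$. Jensen's inequality therefore gives

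$$
\mathbb Ee^{-R}=\mathbb E\big[(\mathbb E_*e^{-X^2})^K\big]\ge\big(\mathbb Ee^{-X^2}\big)^K\ge\Big(1-\frac{1-\Lambda/3}{K}\Big)^K=e^{-1+\Lambda/3}+o(1).
$$

The left side tends to $e^{-1}$ by (V), so $\Lambda\to0$.

Fix $t\in\mathbb R$. The function $e^{\iota tx}-e^{-t^2x^2/2}-\iota tx$ is $O(|x|^3)$ at zero and at most $2+|tx|$ in modulus. Its modulus is thus at most $C_t\,x^2\min(1,|x|)$ for a constant $C_t$. Using $|a^K-b^K|\le K|a-b|$ for $|a|,|b|\le1$, then this bound, and then Cauchy–Schwarz, we get

$$
\begin{aligned}
\big|\mathbb Ee^{\iota tT}-\mathbb Ee^{-t^2R/2}\big|
&=\big|\mathbb E\big[(\mathbb E_*e^{\iota tX})^K-(\mathbb E_*e^{-t^2X^2/2})^K\big]\big|\\
&\le K\,\mathbb E\big|\mathbb E_*\big[e^{\iota tX}-e^{-t^2X^2/2}\big]\big|\\
&\le|t|\,\mathbb E|M|+C_tK\,\mathbb E[X^2\min(1,|X|)]\\
&\le|t|\,\mathbb E|M|+C_t\sqrt\Lambda\;\to\;0 .
\end{aligned}
$$

By (V), $\mathbb Ee^{-t^2R/2}\to e^{-t^2/2}$, so $T\xrightarrow{D}N(0,1)$ by Lévy's continuity theorem. The left side of (2) is $T+b_N$, which gives the second claim. ∎

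For the converse we use Kolmogorov's formula [2, Theorem 28.1]. Put $u_t(x)=(e^{\iota tx}-1-\iota tx)/x^2$, with $u_t(0)=-t^2/2$. The formula states that, for a finite measure $\mu$ on $\mathbb R$, the map $t\mapsto\exp\int u_t\,d\mu$ is the characteristic function of a law with mean $0$ and variance $v=\mu(\mathbb R)$.

The exponent has second derivative $-\int e^{\iota tx}d\mu$. If the law has a finite fourth moment, this derivative is itself twice differentiable. Then $w=\int x^2d\mu$ is finite and equals the fourth cumulant, so the fourth moment is $3v^2+w$.

**Proposition (Restatement of Proposition 1).** *Under (A), (2) implies (V) and (B).*

*Proof.* Both $T$ and $T+b_N$ are tight, so $b_N$ is bounded. By (5), $T+b_N$ is then bounded in $L^2$, so its mean $b_N$ converges to the mean of the limit. This proves (B), and hence $T\xrightarrow{D}N(0,1)$.

Regard $\nu_N(\cdot)=K\mathbb E_*[X^2\,\mathbb I\{X\in\cdot\}]$ as a random measure on the compact space $[-\infty,\infty]$. Its expected mass is $1$, and the measures with mass at most a given constant form a weakly compact set. By Markov's inequality and Prokhorov's theorem, every subsequence has a further subsequence along which $\nu_N$ converges in distribution to a random finite measure $\nu$. It suffices to show that $R\xrightarrow{p}1$ along the latter.

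For $s>0$, let $r_s(x)=(e^{-sx^2}-1)/x^2$, with $r_s(0)=-s$. Both $u_t$ and $r_s$ extend continuously to $[-\infty,\infty]$, with value $0$ at $\pm\infty$, and

$$
\mathbb E_*e^{\iota tT}=\Big(1+\frac{\iota tM+\int u_t\,d\nu_N}{K}\Big)^K,\qquad
\mathbb E_*e^{-sR}=\Big(1+\frac{\int r_s\,d\nu_N}{K}\Big)^K .
$$

These variables have modulus at most $1$. Since $M\xrightarrow{p}0$ and $(1+z/K)^K\to e^z$ locally uniformly, taking expectations yields

$$
e^{-t^2/2}=\mathbb E\exp\int u_t\,d\mu,\qquad \mathbb Ee^{-sR}\to\mathbb E\exp\int r_s\,d\mu,
$$

where $\mu$ is the restriction of $\nu$ to $\mathbb R$.

The first identity represents $N(0,1)$ as a mixture of the laws in Kolmogorov's formula. Almost all of them therefore have a finite fourth moment. Comparing second and fourth moments gives $\mathbb Ev=1$ and $\mathbb E[3v^2+w]=3$, that is, $3\mathbb V(v)+\mathbb Ew=0$. So $\mu$ is almost surely the unit mass at $0$. The second relation now reads $\mathbb Ee^{-sR}\to e^{-s}$ for all $s>0$, whence $R\xrightarrow{p}1$. ∎

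### A.3. Proofs to Section 4

**Proposition (Restatement of Proposition 2).** *Under (A), $\lambda\to0$ implies (V), and each of (a), (b) and (c) implies $\lambda\to0$.*

*Proof.* Consider the kernel $f=Y^2\,\mathbb I\{\rho Y^2\le1\}$ and its average $\bar f=K^{-1}\sum_kf(\xi_{S_k})$. Conditioning on the data and using Lemma 1,

$$
\mathbb V(\bar f)\le\frac{\mathbb Ef^2}K+\mathbb V(U_f)\le\rho\,\mathbb Ef^2\le\lambda .
$$

The remainder $R-\bar f$ is nonnegative and has mean $\mathbb E[Y^2\,\mathbb I\{\rho Y^2>1\}]\le\lambda$. Since $\mathbb ER=1$, it follows that $\mathbb E|R-1|\le\sqrt\lambda+2\lambda$. This proves the first claim.

For every $L>0$ we have $\lambda\le\rho L+\mathbb E[Y^2\,\mathbb I\{Y^2>L\}]$. In case (a), take $L=\rho^{-1/2}$. In case (b), take $L=1/\zeta_m$. In case (c), take $L=\varepsilon^2K$, note that $\rho K$ is bounded, and let first $N\to\infty$ and then $\varepsilon\to0$. ∎

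**Corollary (Restatement of Corollary 1).** *Under (A) and (V), the rejection probability is given by (4).*

*Proof.* The test rejects exactly when

$$
T-z_\alpha\big((\hat\zeta/\zeta_m)^{1/2}-1\big)<z_\alpha+\sqrt{K/\zeta_m}\,(1/2-\theta_L)-b_N .
$$

By Theorem 1 and (V), the left side converges in distribution to $N(0,1)$. As $\Phi$ is continuous, its distribution function converges uniformly. The right side is deterministic, so (4) follows. ∎
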